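\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Necessary and Sufficient Noise Conditions for Generalised Cross-Validation in Tikhonov Regularisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when generalised cross-validation (GCV) is a convergent parameter choice rule for Tikhonov regularisation of discretised linear ill-posed problems. The noise is deterministic and small only in a weak norm, and the parameter is sought in an interval on which the denominator of the GCV functional is at least $\frac12$. We introduce two inequalities which involve the noise but not the solution. For any operator, they imply an error estimate with a constant independent of the dimension, and convergence for all solutions. If the spectrum has no large gaps, as for polynomial or exponential decay, then they are also necessary for convergence.

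We apply this to noise which is white on average, discretised in the singular basis. For polynomially decaying singular values, the classical rule converges if and only if the operator is Hilbert--Schmidt. In particular, it fails for the planar Radon transform. Multiplying the trace in the functional by any factor greater than one restores convergence. For exponential decay, some such factor gives convergence if and only if the noise coefficients are bounded.
\end{abstract}

\section{Introduction}

Let $T:X\to Y$ be an injective compact linear operator between real Hilbert spaces, scaled so that $\|T\|\le1$. We wish to recover $x^\dagger\in X$ from finitely many measurements
\[
y^\delta=y+e\in\R^n,\qquad y=T_nx^\dagger,
\]
where $T_n:X\to\R^n$ is a discretisation of $T$ with $\|T_n\|\le1$. The noise $e$ is an arbitrary vector of unknown size, and $\|e\|$ may grow without bound as $n\to\infty$. As in the theory of \emph{weakly bounded noise} (cf.~\cite{ELN,KR}), we measure it by
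\[
\eta_p:=\|(T_nT_n^*)^pe\|,\quad p\in[0,\tfrac12],\qquad\text{and in particular by}\qquad \eta:=\eta_{1/2}=\|T_n^*e\|.
\]
The Tikhonov approximation is
\[
x_\alpha^\delta:=R_\alpha y^\delta,\qquad R_\alpha:=(T_n^*T_n+\alpha I)^{-1}T_n^*,
\]
and we write $x_\alpha:=R_\alpha y$. The \emph{generalised cross-validation} rule (cf.~\cite{Wahba,CW,GHW}) selects
\[
\alpha_*\in\argmin_{\alpha\in I_n}\psi(\alpha,y^\delta),\qquad
\psi(\alpha,z):=\frac{\|T_nR_\alpha z-z\|}{\rho(\alpha)},\qquad
\rho(\alpha):=1-\frac{\theta\,d(\alpha)}{n},
\]
where $d(\alpha):=\tr(T_nR_\alpha)$. The classical rule has $\theta=1$. We allow any fixed $\theta\ge1$, since a factor slightly above one is often used to guard against undersmoothing (cf.~\cite{CFN,KimGu}). Throughout, the search interval is
\begin{equation}\label{interval}
I_n=[\alpha_n,1],\qquad\text{where }\alpha_n>0\text{ and }\rho(\alpha_n)\ge\tfrac12.
\end{equation}
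Restrictions of this kind are also made in \cite{KR,JK}. In statements about the limit $n\to\infty$, we assume that
\begin{equation}\label{consistent}
\alpha_n\to0\qquad\text{and}\qquad T_n^*T_nx\to T^*Tx\quad\text{for all }x\in X.
\end{equation}

No rule which ignores the noise level can converge for all noise (cf.~\cite{veto}). Our aim is to identify the noise for which GCV does. Let $\xi^{(n)}\in\R^n$ be given, with $T_n^*\xi^{(n)}\ne0$. We call GCV \emph{convergent for $(\xi^{(n)})$} if
\[
\|x_{\alpha_*}^\delta-x^\dagger\|\to0\qquad(n\to\infty)
\]
for every $x^\dagger\in X$, every choice of minimisers, and all noise $e=\tau_n\xi^{(n)}$ with amplitudes $\tau_n>0$ such that $\eta\to0$. The a-priori choice $\alpha=\max\{\alpha_n,\sqrt\eta\}$ always has this property. Any failure is therefore due to the rule.

For the quasi-optimality and Hanke--Raus rules, there is a deterministic convergence theory based on Muckenhoupt-type noise conditions (cf.~\cite{KN,Kin}). Kindermann and Raik \cite{KR} extended it to weakly bounded noise and began a deterministic analysis of GCV. Their error bound for GCV, however, contains a positive power of the strong noise level $\|e\|$, so it does not give convergence when only $\eta$ tends to zero. The other results known to us concern random noise. Li \cite{KCLi} proved asymptotic optimality for the prediction error, and Lukas \cite{Lukas} studied the minimiser of the expected functional in stronger norms. Li and Werner \cite{LW} obtained optimal rates for the related Mallows criterion, assuming Gaussian white noise of known level and a Hilbert--Schmidt operator. Closest to the present work are Jahn and Kirilin \cite{JK}. They proved that GCV for \emph{spectral cut-off} is of optimal order with high probability, for i.i.d.\ noise and polynomially decaying singular values, and without a regularity condition on the solution. It is also known that cross-validation is sensitive to correlated errors (cf.~\cite{OWY}), and that rules of this type can be unstable for severely ill-posed problems (cf.~\cite{Lucka}).

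Our main result, Theorem~\ref{thmain}, characterises convergence by two inequalities, \eqref{N1} and \eqref{N2} below. They are sufficient for every operator, and necessary whenever the spectrum has no large gaps. For source conditions of order at most $\frac12$, they also give the optimal rate in $\eta$, up to a term caused by the end point $\alpha_n$. No regularity condition on $x^\dagger$ is needed for this. If \eqref{N1} fails and there are no large gaps, then the approximations are unbounded for a generic solution and suitable amplitudes.

In what follows, $C$ and $c$ denote positive constants which may change from line to line. They may depend on $\theta$ and on the constants in our hypotheses, but not on $n$.

Section~\ref{sec:two} introduces the noise conditions and proves their sufficiency and necessity. In Section~\ref{sec:three}, we decide whether they hold for several models of white and coloured noise.

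\section{Convergence of Generalised Cross-Validation}\label{sec:two}

Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $T_nT_n^*$, with orthonormal eigenvectors $u_i$, and put $v_i:=\lambda_i^{-1/2}T_n^*u_i$ if $\lambda_i>0$. For $z\in\R^n$, we write $z_i:=\langle z,u_i\rangle$. We use the filter functions
\[
r_\alpha(\lambda):=\frac{\alpha}{\lambda+\alpha},\qquad f_\alpha(\lambda):=1-r_\alpha(\lambda),
\]
which are evaluated at $\lambda_i$ inside sums over $i$. Thus $d(\alpha)=\sum_if_\alpha$, and $r_\alpha z:=r_\alpha(T_nT_n^*)z$ is the residual for the data $z$. We also set
\[
\sigma^2:=\frac{\|e\|^2}{n},\qquad \ell_n:=\tr(T_nT_n^*),\qquad P(\alpha):=\|r_\alpha y\|^2,
\]
and we measure the approximation error by the nondecreasing function
\[
b^2(\alpha):=\|x_\alpha-x^\dagger\|^2+\frac{P(\alpha)}{\alpha}=\alpha\big\langle(T_n^*T_n+\alpha I)^{-1}x^\dagger,x^\dagger\big\rangle.
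\]

For $t\ge\alpha$, let $q_{\alpha,t}(z):=\|r_tz\|^2-\|r_\alpha z\|^2\ge0$. Direct integration gives
\begin{equation}\label{identity}
\int_\alpha^\infty\big(r_t^2(\lambda)-r_\alpha^2(\lambda)\big)\frac{\dd t}{t^2}=\frac{\lambda}{(\lambda+\alpha)^2},
\qquad\text{hence}\qquad
\int_\alpha^\infty q_{\alpha,t}(z)\frac{\dd t}{t^2}=\|R_\alpha z\|^2.
\end{equation}
This is an integrated form of the classical relation between the derivatives of the residual and of the solution norm (cf.~\cite{EHN}). It expresses $\|R_\alpha z\|^2$ as a weighted integral of the \emph{fall} of the residual between $t$ and $\alpha$. We apply the same weight to the \emph{rise} of the GCV functional. For $\alpha\in I_n$, define
\[
D(\alpha,t,z):=\max_{\alpha\le s\le\min\{t,1\}}\big(\psi^2(\alpha,z)-\psi^2(s,z)\big),\qquad
\Phi(\alpha,z):=\int_\alpha^\infty D(\alpha,t,z)\frac{\dd t}{t^2}.
\]
The function $D$ is nonnegative and nondecreasing in $t$. Our noise conditions are
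\begin{align}
\|R_\alpha e\|^2&\le C_1\big(\eta^2+\Phi(\alpha,e)\big)\qquad\text{for all }\alpha\in I_n,\tag{N1}\label{N1}\\
\sigma^2\ell_n&\le C_2\,\eta^2.\tag{N2}\label{N2}
\end{align}
Condition \eqref{N1} asks that, on pure noise, the GCV functional rise on average by a fixed fraction of the amount by which the residual falls. It will exclude undersmoothing. Condition \eqref{N2} asks that the weak norm of $e$ be not much smaller than that of white noise with the same energy. It will exclude oversmoothing.

Both conditions are invariant under scaling of $e$. Since $\|R_\alpha e\|\le\eta/\alpha$, they hold with some constants for each fixed $n$ and each $e$ with $\eta>0$. What matters is whether the constants can be chosen independently of $n$.

We shall repeatedly use the following splitting. For $\alpha\le s$ in $I_n$,
\begin{equation}\label{split}
\psi^2(\alpha,z)-\psi^2(s,z)=A_{\alpha,s}(z)-Q_{\alpha,s}(z),
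\end{equation}
where
\[
A_{\alpha,s}(z):=\big(\rho(\alpha)^{-2}-\rho(s)^{-2}\big)\|r_\alpha z\|^2,\qquad
Q_{\alpha,s}(z):=\rho(s)^{-2}q_{\alpha,s}(z).
\]
Both are positive semidefinite quadratic forms, and we denote the associated bilinear forms by the same letters. By \eqref{interval} and the inequality $(1-u)^{-2}-1\le6u$ on $[0,\frac12]$,
\begin{equation}\label{AQ}
A_{\alpha,s}(z)\le\frac{6\theta d(\alpha)}{n}\|r_\alpha z\|^2\le3\|r_\alpha z\|^2,\qquad
q_{\alpha,s}\le Q_{\alpha,s}\le4q_{\alpha,s}.
\end{equation}
In particular,
\begin{equation}\label{Phiup}
D(\alpha,t,e)\le6\theta\sigma^2d(\alpha),\qquad \Phi(\alpha,e)\le6\theta\,\frac{\sigma^2d(\alpha)}{\alpha}.
\end{equation}
Finally, differentiation yields
\begin{equation}\label{deriv}
t\frac{\mathrm d}{\mathrm dt}\psi^2(t,z)=\frac{2}{\rho(t)^2}\Big(\sum_if_tr_t^2z_i^2-\frac{\theta\|r_tz\|^2}{n\rho(t)}\sum_if_tr_t\Big).
\end{equation}

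\subsection{Error Estimates}

We compare $\alpha_*$ with an arbitrary $\alpha\in I_n$. If $\alpha_*$ is the larger parameter, then no noise condition is needed.

\begin{proposition}\label{propover}
If $\alpha\in I_n$ and $\alpha\le\alpha_*$, then
\[
\|x_\alpha^\delta-x_{\alpha_*}^\delta\|^2\le6\,b^2(\alpha)+12\theta\,\frac{\sigma^2d(\alpha)}{\alpha}.
\]
\end{proposition}

\begin{proof}
We have $0\le r_{\alpha_*}-r_\alpha\le r_{\alpha_*}\lambda/\alpha$, and hence $(r_{\alpha_*}-r_\alpha)^2/\lambda\le(r_{\alpha_*}^2-r_\alpha^2)/\alpha$ for $\lambda>0$. Minimality of $\alpha_*$ and \eqref{split} give $Q_{\alpha,\alpha_*}(y^\delta)\le A_{\alpha,\alpha_*}(y^\delta)$. By \eqref{AQ},
\[
\|x_\alpha^\delta-x_{\alpha_*}^\delta\|^2\le\frac{q_{\alpha,\alpha_*}(y^\delta)}{\alpha}
\le\frac{6\theta d(\alpha)}{n\alpha}\cdot2\big(P(\alpha)+\|e\|^2\big).
\]
It remains to use $\theta d(\alpha)/n\le\frac12$ and $P(\alpha)/\alpha\le b^2(\alpha)$.
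\end{proof}

In the opposite case, we use the minimality of $\alpha_*$ against all larger parameters at once, and integrate.

\begin{lemma}\label{lemunder}
If $\alpha\in I_n$ and $\alpha_*\le\alpha$, then for every $\varepsilon>0$,
\[
\Phi(\alpha_*,e)\le4\varepsilon\|R_{\alpha_*}e\|^2+16\Big(1+\frac1\varepsilon\Big)b^2(\alpha)+6\theta\,\frac{\sigma^2d(\alpha)}{\alpha}.
\]
\end{lemma}

\begin{proof}
Let $s\in[\alpha_*,\alpha]$, and write $A=A_{\alpha_*,s}$ and $Q=Q_{\alpha_*,s}$. Minimality gives $A(y^\delta)\le Q(y^\delta)$, and \eqref{AQ} gives $A(y)+Q(y)\le4P(s)$. The triangle inequality for the seminorms $\sqrt A$ and $\sqrt Q$ then shows that
\[
\sqrt{A(e)}\le\sqrt{Q(e)}+\sqrt{Q(y)}+\sqrt{A(y)}\le\sqrt{Q(e)}+\sqrt{8P(s)}.
\]
Squaring and applying Young's inequality, we obtain
\[
\psi^2(\alpha_*,e)-\psi^2(s,e)=A(e)-Q(e)\le4\varepsilon\,q_{\alpha_*,s}(e)+8(1+\varepsilon^{-1})P(s).
\]
The right-hand side is nondecreasing in $s$. For $s\in(\alpha,1]$, we use this estimate at $\alpha$ and add $\psi^2(\alpha,e)-\psi^2(s,e)\le6\theta\sigma^2d(\alpha)$. Thus, for all $t\ge\alpha_*$,
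\[
D(\alpha_*,t,e)\le4\varepsilon\,q_{\alpha_*,t}(e)+8(1+\varepsilon^{-1})P(\min\{t,\alpha\})+6\theta\sigma^2d(\alpha)\mathbf 1_{\{t>\alpha\}}.
\]
We integrate against $t^{-2}\dd t$. The claim follows from \eqref{identity} and
\[
\int_0^\infty P(\min\{t,\alpha\})\frac{\dd t}{t^2}
=\sum_{\lambda_i>0}r_\alpha\langle x^\dagger,v_i\rangle^2+\frac{P(\alpha)}{\alpha}\le2b^2(\alpha).\qedhere
\]
\end{proof}

Together, the two cases give an error estimate which holds for every operator and every solution.

\begin{theorem}\label{thoracle}
Let $e$ satisfy \eqref{N1}. Then, for every $x^\dagger\in X$ and every minimiser $\alpha_*$,
\[
\|x_{\alpha_*}^\delta-x^\dagger\|^2\le C\Big(\eta^2+\min_{\alpha\in I_n}\Big\{b^2(\alpha)+\frac{\sigma^2d(\alpha)}{\alpha}\Big\}\Big),
\]
where $C$ depends only on $C_1$ and $\theta$.
\end{theorem}

\begin{proof}
Fix $\alpha\in I_n$, and let $B:=\eta^2+b^2(\alpha)+\sigma^2d(\alpha)/\alpha$.

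Suppose first that $\alpha_*\le\alpha$. Condition \eqref{N1} at $\alpha_*$ and Lemma~\ref{lemunder} with $\varepsilon=1/(8C_1)$ give
\[
\|R_{\alpha_*}e\|^2\le\tfrac12\|R_{\alpha_*}e\|^2+CB.
\]
Moreover, $\|x_{\alpha_*}-x^\dagger\|\le b(\alpha_*)\le b(\alpha)$, so the squared error is at most $CB$.

If $\alpha_*>\alpha$, then \eqref{N1} at $\alpha$ and \eqref{Phiup} give $\|R_\alpha e\|^2\le CB$. Hence $\|x_\alpha^\delta-x^\dagger\|^2\le CB$, and Proposition~\ref{propover} completes the proof.
\end{proof}

For convergence rates, we use the discrete source condition of \cite{KR}.

\begin{corollary}\label{corrate}
Let $x^\dagger=(T_n^*T_n)^\mu\omega$ with $\|\omega\|\le1$ and $0<\mu\le\frac12$. Suppose that \eqref{N1} holds and that, for some $p\in(0,\frac12]$, we have $\eta_p\le1$ and $\sigma^2\tr(T_nT_n^*)^{2p}\le C_2\eta_p^2$. Then
\[
\|x_{\alpha_*}^\delta-x^\dagger\|\le C\Big(\eta_p^{\frac{2\mu}{2\mu+2p+1}}+\alpha_n^\mu\Big).
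\]
\end{corollary}

\begin{proof}
We have $b(\alpha)\le\alpha^\mu$, $\eta\le\eta_p$ and $d(\alpha)\le\alpha^{-2p}\tr(T_nT_n^*)^{2p}$. Take $\alpha=\max\{\alpha_n,\eta_p^{2/(2\mu+2p+1)}\}$ in Theorem~\ref{thoracle}.
\end{proof}

For $p=\frac12$, the trace condition in the corollary is \eqref{N2}. The first term is the optimal order for weakly bounded noise (cf.~\cite{ELN,KR}), and the second reflects the end of the search interval. The limit $\mu\le\frac12$ is the familiar saturation of rules based on the residual (cf.~\cite{Lukas,LW}).

\subsection{Necessity of the Noise Conditions}

For the necessity of \eqref{N1}, we assume that the spectrum has no large gaps. That is, there is a $\kappa\in(0,1)$, independent of $n$, such that
\begin{equation}\label{nogap}
(\kappa t,t]\text{ contains an eigenvalue of }T_nT_n^*\text{ for every }t\in I_n.
\end{equation}
The next lemma explains the role of $\Phi$. Up to a constant, it bounds the squared norm of a signal which forces the rule down to the scale $\alpha$.

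\begin{lemma}\label{lemforce}
Assume \eqref{nogap}. For all $z\in\R^n$, $\alpha\in I_n$ and $\zeta>0$, there is an $h\in X$ with
\[
\|h\|^2\le\frac{6}{\kappa^2(1-\kappa)}\big(\Phi(\alpha,z)+\zeta\big)
\]
such that every minimiser of $\psi(\cdot,z+T_nh)$ on $I_n$ is smaller than $7\alpha/\kappa$.
\end{lemma}

\begin{proof}
Put $t_j:=7\alpha\kappa^{-j}$ and $D_j:=D(\alpha,t_j,z)$. If $t_1>1$, take $h=0$. Otherwise, for each $j\ge1$ with $t_j\le1$, choose an index $i(j)$ with $\lambda_{i(j)}\in(t_{j-1},t_j]$, and set
\[
h:=\sum_jh_jv_{i(j)},\qquad h_j^2:=\frac{6(D_{j+1}+\zeta\alpha)}{t_{j-1}},\qquad h_jz_{i(j)}\ge0.
\]
Since $D$ is nondecreasing in $t$,
\[
\int_{t_{j+1}}^{t_{j+2}}D(\alpha,t,z)\frac{\dd t}{t^2}\ge\kappa^2(1-\kappa)\frac{D_{j+1}}{t_{j-1}}.
\]
Together with $\sum_j\alpha/t_{j-1}\le1/(1-\kappa)$, this gives the bound on $\|h\|^2$.

By the choice of signs, adding $T_nh$ to $z$ increases $z_{i(j)}^2$ by at least $\lambda_{i(j)}h_j^2$. The remaining coefficients do not change. If $t,\lambda\ge7\alpha$, then $r_t(\lambda)\ge4r_\alpha(\lambda)$, and so, for $t\in I_n$,
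\[
\frac{r_t^2(\lambda)}{\rho(t)^2}-\frac{r_\alpha^2(\lambda)}{\rho(\alpha)^2}\ge r_t^2(\lambda)-4r_\alpha^2(\lambda)\ge\frac34r_t^2(\lambda).
\]
Now let $t\in[t_1,1]$, and choose $j$ with $t_j\le t<t_{j+1}$. All modified coefficients contribute with the same sign, and $r_t(\lambda_{i(j)})\ge\frac12$. Therefore
\[
\psi^2(t,z+T_nh)-\psi^2(\alpha,z+T_nh)\ge-D_{j+1}+\frac3{16}\lambda_{i(j)}h_j^2
\ge-D_{j+1}+\frac98(D_{j+1}+\zeta\alpha)>0.
\]
Hence $t$ is not a minimiser.
\end{proof}

To obtain divergence for a fixed solution, we need to know that a smooth signal hardly increases $\Phi$.

\begin{lemma}\label{lemsmooth}
Let $w\in X$ and $g:=T_nT_n^*T_nw$. For $\alpha\in I_n$ and $0<\varepsilon\le1$,
\[
\Phi(\alpha,e+g)\le2\Phi(\alpha,e)+4\varepsilon\|R_\alpha e\|^2+\frac{6\alpha}{\varepsilon}\|w\|^2+8\eta\|w\|.
\]
\end{lemma}

\begin{proof}
Write $A=A_{\alpha,s}$ and $Q=Q_{\alpha,s}$. By Young's inequality and $Q(g)\ge0$,
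\[
A(e+g)-Q(e+g)\le(1+\varepsilon)\big(A(e)-Q(e)\big)+\varepsilon Q(e)+\frac2\varepsilon A(g)+2|Q(e,g)|.
\]
We have $g_i=\lambda_i^{3/2}\langle w,v_i\rangle$ if $\lambda_i>0$, and $g_i=0$ otherwise. Thus $A(g)\le3\alpha^2\|w\|^2$ by \eqref{AQ}. Taking the maximum over $s$, we find that
\[
D(\alpha,t,e+g)\le2D(\alpha,t,e)+4\varepsilon\,q_{\alpha,t}(e)+\frac{6\alpha^2}{\varepsilon}\|w\|^2+8\sum_i(r_t^2-r_\alpha^2)|e_ig_i|.
\]
We integrate against $t^{-2}\dd t$ and use \eqref{identity}. The last sum becomes
\[
\sum_i\frac{\lambda_i|e_ig_i|}{(\lambda_i+\alpha)^2}\le\sum_{\lambda_i>0}\lambda_i^{1/2}|e_i|\,|\langle w,v_i\rangle|\le\eta\|w\|.\qedhere
\]
\end{proof}

The necessity of \eqref{N2} will follow from the first-order optimality condition.

\begin{lemma}\label{lemstat}
If $\alpha_*<1$, then $\sigma\sqrt{\ell_n}\le3\|x_{\alpha_*}^\delta\|+\|x^\dagger\|$.
\end{lemma}

\begin{proof}
For $z=y^\delta$, the derivative \eqref{deriv} is nonnegative at $t=\alpha_*$. Hence
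\[
\|x_{\alpha_*}^\delta\|^2\ge\frac1{\alpha_*}\sum_if_{\alpha_*}r_{\alpha_*}^2z_i^2
\ge\frac{\|r_{\alpha_*}y^\delta\|^2}{n}\sum_i\frac{\lambda_i}{(\lambda_i+\alpha_*)^2}
\ge\frac{\ell_n}{4n}\|r_{\alpha_*}y^\delta\|^2.
\]
Now multiply the inequality $\|e\|\le\|r_{\alpha_*}y^\delta\|+\|x_{\alpha_*}^\delta\|+\|x^\dagger\|$ by $\sqrt{\ell_n/n}\le1$.
\end{proof}

We can now prove the main result. We say that a noise condition holds \emph{uniformly} if it is satisfied by all $\xi^{(n)}$ with a common constant.

\begin{theorem}\label{thmain}
Assume \eqref{interval} and \eqref{consistent}, and let $T_n^*\xi^{(n)}\ne0$.
\begin{enumerate}
\item[(a)] If \eqref{N1} and \eqref{N2} hold uniformly, then GCV is convergent for $(\xi^{(n)})$.
\item[(b)] If \eqref{N2} does not hold uniformly, then there are amplitudes with $\eta\to0$ for which convergence fails for every $x^\dagger\ne0$.
\item[(c)] If \eqref{nogap} holds and \eqref{N1} does not hold uniformly, then for every $x^\dagger$ in a dense $G_\delta$ subset of $X$, there are amplitudes with $\eta\to0$ such that $\limsup_n\|x_{\alpha_*}^\delta\|=\infty$ for every choice of minimisers.
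\end{enumerate}
In particular, under \eqref{nogap}, GCV is convergent for $(\xi^{(n)})$ if and only if \eqref{N1} and \eqref{N2} hold uniformly.
\end{theorem}

\begin{proof}
(a) Fix $\alpha\in(0,1]$. For large $n$, we have $\alpha\in I_n$, and \eqref{N2} gives
\[
\frac{\sigma^2d(\alpha)}{\alpha}\le\frac{\sigma^2\ell_n}{\alpha^2}\le\frac{C_2\eta^2}{\alpha^2}\to0.
\]
By \eqref{consistent}, $b^2(\alpha)$ tends to $\alpha\langle(T^*T+\alpha I)^{-1}x^\dagger,x^\dagger\rangle$ as $n\to\infty$. This limit tends to zero with $\alpha$, because $T$ is injective. The claim follows from Theorem~\ref{thoracle}.

(b) We can choose the amplitudes so that $\eta\to0$ while $\sigma^2\ell_n\to\infty$ along a subsequence. If $\alpha_*<1$, then Lemma~\ref{lemstat} shows that the error is at least $\frac13(\sigma\sqrt{\ell_n}-4\|x^\dagger\|)$. If $\alpha_*=1$, then it is at least $\|x_1-x^\dagger\|-\eta\ge\frac12\|x^\dagger\|-\eta$. So the error does not tend to zero.

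(c) For $N\in\mathbb N$, let $O_N$ be the set of all $x^\dagger$ with the following property: there are $n\ge N$ and $\tau>0$ such that $e=\tau\xi^{(n)}$ satisfies $\eta<1/N$ and every minimiser satisfies $\|x_{\alpha_*}^\delta\|>N$. For fixed $n$ and $\tau$, the set of $x^\dagger$ admitting a minimiser with $\|x_{\alpha_*}^\delta\|\le N$ is closed, by continuity and the compactness of $I_n$. Hence $O_N$ is open.

We show that $O_N$ is dense. Since $T^*T$ has dense range, it suffices to approximate $T^*Tw$ for a given $w\in X$. Put $L:=7(N+\|w\|+1)/\kappa$. As \eqref{N1} does not hold uniformly, there are indices $n_k$, parameters $a_k\in I_{n_k}$ and positive multiples $e^{(k)}$ of $\xi^{(n_k)}$ such that
\[
\|R_{a_k}e^{(k)}\|=L,\qquad \|T_{n_k}^*e^{(k)}\|\to0,\qquad \Phi(a_k,e^{(k)})\to0.
\]
From $L\le\|T_{n_k}^*e^{(k)}\|/a_k$, it follows that $a_k\to0$, and therefore $n_k\to\infty$.

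Let $z^{(k)}:=e^{(k)}+T_{n_k}T_{n_k}^*T_{n_k}w$. Lemma~\ref{lemsmooth} gives $\limsup_k\Phi(a_k,z^{(k)})\le4\varepsilon L^2$ for every $\varepsilon\in(0,1]$. Thus $\Phi(a_k,z^{(k)})\to0$. We apply Lemma~\ref{lemforce} to $z^{(k)}$ and $a_k$ with $\zeta=1/k$, and obtain elements $h^{(k)}\to0$. Then
\[
x^{(k)}:=T_{n_k}^*T_{n_k}w+h^{(k)}\to T^*Tw,
\]
and every minimiser for the data $T_{n_k}x^{(k)}+e^{(k)}$ satisfies $\alpha_*<7a_k/\kappa$. Since $\|R_se\|\ge\min\{1,a/s\}\|R_ae\|$ for all $a,s>0$, we conclude that
\[
\|x_{\alpha_*}^\delta\|\ge\|R_{\alpha_*}e^{(k)}\|-\|x^{(k)}\|\ge\frac{\kappa L}{7}-\|x^{(k)}\|>N
\]
for large $k$. Hence $x^{(k)}\in O_N$ for large $k$, and $O_N$ is dense.

By Baire's theorem, $\bigcap_NO_N$ is a dense $G_\delta$ set. For each of its elements, the definition of $O_N$ provides a subsequence of indices, with amplitudes, along which $\eta\to0$ and $\|x_{\alpha_*}^\delta\|\to\infty$. For the remaining indices, choose $\tau_n$ so that $\eta=1/n$.
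\end{proof}

The proof of (c) follows the pattern of the condensation of singularities, with Lemmas~\ref{lemforce} and~\ref{lemsmooth} taking the place of linearity. One consequence is that, under \eqref{nogap}, convergence alone already implies the estimate of Theorem~\ref{thoracle} and the rate of Corollary~\ref{corrate} with $p=\frac12$.

\section{White and Coloured Noise}\label{sec:three}

We now examine the noise conditions in concrete situations. By scale invariance, we take $e=\xi^{(n)}$ when checking them. It suffices to do so for large $n$.

\subsection{Arbitrary Operators}

The deterministic model of white noise in \cite{KR} has $e_i^2=\sigma^2$ for all $i$, with arbitrary signs. For this model, every $\theta>1$ works, whatever the operator and the discretisation.

\begin{proposition}\label{propwhite}
Let $T_n$ be arbitrary.
\begin{enumerate}
\item[(a)] If $e_i^2=\sigma^2$ for all $i$ and $\theta>1$, then \eqref{N1} holds with $C_1=\max\{1,(\theta-1)^{-1}\}$, and \eqref{N2} holds with $C_2=1$.
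\item[(b)] If $e_i^2\le\Lambda\sigma^2$ for all $i$ and $\theta\ge3\Lambda$, then \eqref{N1} holds with $C_1=1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that, for some $\nu>0$ and all $t\in I_n$,
\begin{equation}\label{local}
\theta\|r_te\|^2\sum_if_tr_t\ge(1+\nu)\,n\rho(t)\sum_if_tr_t^2e_i^2.
\end{equation}
Then \eqref{deriv} gives $-\frac{\mathrm d}{\mathrm dt}\psi^2(t,e)\ge\nu\frac{\mathrm d}{\mathrm dt}\|r_te\|^2$. Hence $D(\alpha,t,e)\ge\nu\,q_{\alpha,\min\{t,1\}}(e)$, and \eqref{identity} yields
\[
\Phi(\alpha,e)\ge\nu\big(\|R_\alpha e\|^2-\|R_1e\|^2\big)\ge\nu\big(\|R_\alpha e\|^2-\eta^2\big).
\]
This implies \eqref{N1} with $C_1=\max\{1,1/\nu\}$.

In case (a), let $S_k:=\sum_ir_t^k$, so that $n\rho(t)\le S_1$. The Cauchy--Schwarz inequality $S_2^2\le S_1S_3$ is equivalent to $S_2(S_1-S_2)\ge S_1(S_2-S_3)$. This gives \eqref{local} with $\nu=\theta-1$. Condition \eqref{N2} is an equality.

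In case (b), we have $\theta\|r_te\|^2\ge\theta\sigma^2(n-2\Lambda d(t))\ge n\sigma^2(\theta-\Lambda)\ge2n\Lambda\sigma^2$. This gives \eqref{local} with $\nu=1$.
\end{proof}

\subsection{Polynomially Decaying Eigenvalues}

In the rest of this section, we discretise in the singular basis. Thus $T$ has singular system $(\sqrt{\lambda_i},v_i,u_i)_{i\in\mathbb N}$ with $\lambda_1=1$, and
\[
T_nx=\big(\sqrt{\lambda_i}\langle x,v_i\rangle\big)_{i\le n},\qquad \xi^{(n)}=(\xi_i)_{i\le n}
\]
for a fixed sequence $(\xi_i)$. The end points $\alpha_n\to0$ are arbitrary, subject to \eqref{interval}. Then \eqref{consistent} holds. Since $d(t)\le n/2$, we have $\lambda_n\le t$ for all $t\in I_n$. Consequently, \eqref{nogap} holds whenever $\inf_i\lambda_{i+1}/\lambda_i>0$. We write $\asymp$ for equality up to constant factors.

We call the noise \emph{white on average} if
\begin{equation}\label{cesaro}
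\frac1k\sum_{i\le k}\xi_i^2\to1\qquad(k\to\infty).
\end{equation}
The analysis in \cite{JK} also rests on control of such partial sums. By the ergodic theorem, \eqref{cesaro} holds almost surely for every stationary ergodic sequence with unit second moment. It also covers outliers in periodic deconvolution, with the singular functions ordered by frequency. Indeed, by Wiener's theorem (cf.~\cite{Katz}), the Fourier coefficients of any finite signed measure with at least one atom satisfy \eqref{cesaro} after rescaling.

Under \eqref{cesaro}, for each $\varepsilon>0$ there is a $C_\varepsilon$ with $|\sum_{i\le k}(\xi_i^2-1)|\le\varepsilon k+C_\varepsilon$ for all $k$. Summation by parts gives
\begin{equation}\label{abel}
\Big|\sum_{i\le n}g_i(\xi_i^2-1)\Big|\le\varepsilon\sum_{i\le n}g_i+C_\varepsilon
\qquad\text{whenever }1\ge g_1\ge\dots\ge g_n\ge0.
\end{equation}
With $g_i=\lambda_i$, this shows that $\ell_n\le2\eta^2+C$. Since $\sigma\to1$ and $\eta\ge c$ for large $n$, condition \eqref{N2} holds uniformly.

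\begin{theorem}\label{thpoly}
Let $\lambda_i\asymp i^{-\gamma}$ with $\gamma>0$, and let the noise be white on average. Then GCV is convergent if and only if $\theta>1$ or $\gamma>1$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thmain}, we have to decide whether \eqref{N1} holds uniformly. Let $d_2(t):=\sum_if_t^2$, and put
\[
M(t):=\rho(t)^2\big(\psi^2(t,e)-\|e\|^2\big)=n\sigma^2\big(1-\rho(t)^2\big)-\sum_i(1-r_t^2)\xi_i^2.
\]
If $\xi_i^2=1$ for all $i$, then $M$ is equal to
\[
M_0(t):=2(\theta-1)d(t)+d_2(t)-\frac{\theta^2d(t)^2}{n}.
\]
In general, \eqref{abel} gives
\begin{equation}\label{MM}
|M(t)-M_0(t)|\le\big(2\theta|\sigma^2-1|+2\varepsilon\big)d(t)+C_\varepsilon.
\end{equation}

Suppose first that $\theta=1$ and $\gamma\le1$, so that $\ell_n\to\infty$. Fix $\alpha\in(0,1)$ and let $n\to\infty$. For $t\in[\alpha,1]$, we have $d(t)\le\ell_n/\alpha$ and
\[
0\le M_0(t)\le d_2(t)\le\alpha^{-2}\sum_{i\le n}\lambda_i^2=o(\ell_n).
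\]
Thus $M(t)=o(\ell_n)$ uniformly on $[\alpha,1]$, and hence $\Phi(\alpha,e)=o(\ell_n)$. On the other hand, $\eta^2/\ell_n\to1$ by \eqref{abel}. Since $\lambda_i\to0$ and $\eta\to\infty$, we also have $\|R_\alpha e\|^2/\eta^2\to\alpha^{-2}$. So \eqref{N1} would require $C_1\ge\alpha^{-2}$ for every $\alpha$, which is impossible.

For the converse, we first show that there is a $\nu>0$ with
\begin{equation}\label{growth}
d(s)\le(t/s)^\nu d(t)\qquad\text{for }t\le s\text{ in }I_n.
\end{equation}
Let $N<n$ be the number of eigenvalues greater than $t$. For $N/2<i\le N$, we have $t<\lambda_i\le C\lambda_{N+1}\le Ct$, so that $f_tr_t\ge c$. Hence
\[
d(t)\le N+2\sum_if_tr_t\le C\sum_if_tr_t=-Ct\,d'(t),
\]
and \eqref{growth} follows by integration.

Next, we claim that $M_0(t)\ge c\,d(t)$ for all sufficiently small $t\in I_n$. If $\theta>1$, then $d_2\ge d^2/n$ and $d/n\le1/(2\theta)$ give
\[
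M_0\ge(\theta-1)\,d\,\Big(2-\frac{(\theta+1)d}{n}\Big)\ge(\theta-1)\,d.
\]
If $\theta=1$ and $\gamma>1$, then $M_0=\frac1n\sum_{i<j}(f_t(\lambda_i)-f_t(\lambda_j))^2$. Since $d\le n/2$, at least $n/3$ indices satisfy $f_t\le\frac34$, whereas $f_t\ge\frac78$ if $\lambda_i\ge7t$. Therefore, for small $t$,
\[
M_0(t)\ge\frac{\#\{i:\lambda_i\ge7t\}}{192}\ge c\,t^{-1/\gamma}\ge c\,d(t).
\]
The last step uses $\gamma>1$. This proves the claim.

By \eqref{growth}, we have $d(t)\ge\frac12t^{-\nu}$. Hence \eqref{MM} provides $c_0,t_0>0$ such that, for large $n$ and $\alpha\in I_n$ with $\alpha\le t_0$,
\[
\psi^2(\alpha,e)-\|e\|^2\ge M(\alpha)\ge c_0d(\alpha).
\]
For a sufficiently large constant $K$ and $K\alpha\le1$, \eqref{growth} also gives
\[
\psi^2(K\alpha,e)-\|e\|^2\le6\theta\sigma^2d(K\alpha)\le\frac{c_0}2d(\alpha).
\]
Thus $\Phi(\alpha,e)\ge c_0d(\alpha)/(2K\alpha)$ whenever $\alpha\le\min\{t_0,1/K\}$. By \eqref{abel},
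\[
\|R_\alpha e\|^2\le\frac1\alpha\sum_if_\alpha\xi_i^2\le C\,\frac{d(\alpha)}{\alpha},
\]
so \eqref{N1} holds for these $\alpha$. For the remaining $\alpha$, it follows from $\|R_\alpha e\|\le\eta/\alpha$.
\end{proof}

The condition $\gamma>1$ means that $T$ is Hilbert--Schmidt. An important operator without this property is the Radon transform on the unit disc, with the usual weight $(1-s^2)^{-1/2}$ in the data space. After normalisation, its eigenvalues are $1/(m+1)$, $m\ge0$, with multiplicity $m+1$, and the $v_i$ are the Zernike polynomials of degree $m$ (cf.~\cite{Natterer}). Hence $\gamma=\frac12$. In this case, failure occurs already for a piecewise constant solution at the noise level $\sigma=n^{-1/2}$.

\begin{proposition}\label{propradon}
Let $T$ be the normalised Radon transform, and let $x^\dagger$ be the characteristic function of the centred disc of radius $1/\sqrt2$. Let $e_i=\pm n^{-1/2}$ with arbitrary signs, and let $\alpha_n\le n^{-1/4}$. Then $\eta\to0$, but for $\theta=1$,
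\[
\liminf_{n\to\infty}\|x_{\alpha_*}^\delta-x^\dagger\|>0.
\]
For every $\theta>1$, the error tends to zero.
\end{proposition}

\begin{proof}
We have $\eta^2=\ell_n/n\asymp n^{-1/2}$. The last statement therefore follows from Proposition~\ref{propwhite} and Theorem~\ref{thmain}.

Let $\theta=1$ and $a:=n^{-1/4}$. The radial Zernike polynomials are $\sqrt{(2k+1)/\pi}\,L_k(2|\cdot|^2-1)$, where $L_k$ is the Legendre polynomial, and they have eigenvalue $1/(2k+1)$. For $k\ge1$,
\[
\int_{-1}^0L_k(u)\dd u=\frac{L_{k+1}(0)-L_{k-1}(0)}{2k+1}.
\]
This vanishes for even $k$ and has modulus $\asymp k^{-3/2}$ for odd $k$. The corresponding squared coefficients of $x^\dagger$ are thus $\asymp k^{-2}$ for odd $k$, and all non-radial coefficients vanish. Splitting the sum for $P(t)$ at $k=1/t$, we obtain
\[
P(t)\asymp t^2(1+|\log t|)\qquad\text{for }a\le t\le1.
\]

Suppose that $s:=\alpha_*>a$, and write $A=A_{a,s}$ and $Q=Q_{a,s}$. Expanding $Q(y^\delta)\le A(y^\delta)$ and using \eqref{AQ}, we get
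\[
P(s)\le4P(a)+\big(A(e)-Q(e)\big)+2|A(e,y)|+2|Q(e,y)|.
\]
Since $\psi^2(\cdot,e)-\|e\|^2=\sigma^2M_0/\rho^2$ and $0\le M_0\le d_2$, we have $A(e)-Q(e)\le4\sigma^2d_2(a)$. The inequalities $d\le\sqrt{nd_2}$ and $r_s^2-r_a^2\le2r_sf_a$ give
\[
|A(e,y)|\le6\sigma\sqrt{d_2(a)P(s)},\qquad |Q(e,y)|\le8\sigma\sqrt{d_2(a)P(s)}.
\]
As $d_2(a)\le a^{-2}\sum_{i\le n}\lambda_i^2\le Ca^{-2}\log n$ and $\sigma^2=a^4$, it follows that
\[
P(s)\le C\big(P(a)+\sigma^2d_2(a)\big)\le Ca^2(1+|\log a|).
\]
The function $t(1+|\log t|)$ is increasing on $(0,1]$, so $s\le Ca$.

Thus $\alpha_*\le Ca$ in all cases, and $\|x_{\alpha_*}-x^\dagger\|\le b(Ca)\to0$. However,
\[
\|R_{\alpha_*}e\|^2\ge\frac1n\sum_{n/2\le i\le n}\frac{\lambda_i}{(\lambda_i+Ca)^2}\ge c\,\frac{n^{-1/2}}{a^2}=c.\qedhere
\]
\end{proof}

We turn to the coloured noise $\xi_i^2=i^{-\beta}$ considered in \cite{KR}. It is shown there that the Muckenhoupt-type condition holds for all $\beta<\gamma+1$. The behaviour of GCV is very different.

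\begin{proposition}\label{propcolour}
Let $\lambda_i\asymp i^{-\gamma}$ with $\gamma>1$, let $\xi_i^2=i^{-\beta}$ with $\beta\in\R$, and let $\theta\ge1$. Then GCV is convergent if and only if $\beta=0$ or $\beta>\gamma+1$.
\end{proposition}

\begin{proof}
The case $\beta=0$ is covered by Theorem~\ref{thpoly}. If $\beta<0$, then $\sigma^2\asymp n^{-\beta}$, and
\[
\frac{\eta^2}{\sigma^2\ell_n}\asymp\sum_{i\le n}\lambda_i\Big(\frac in\Big)^{-\beta}\to0
\]
by dominated convergence. So \eqref{N2} fails.

If $\beta>0$, then $\sigma\to0$, while $\ell_n$ and $\eta$ have finite positive limits. Hence \eqref{N2} holds, and $\Phi(\alpha,e)\to0$ for each fixed $\alpha$ by \eqref{Phiup}. Letting first $n\to\infty$ and then $\alpha\to0$, we see that \eqref{N1} implies $\sum_{i=1}^\infty\xi_i^2/\lambda_i<\infty$. Conversely, this sum bounds $\|R_\alpha e\|^2$, so its finiteness implies \eqref{N1}. It is finite precisely when $\beta>\gamma+1$.
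\end{proof}

For $\beta>\gamma+1$, the noise lies in the range of $T$ and no regularisation is needed. Apart from this trivial case, white noise is the only member of the family for which GCV converges. This is consistent with the remark in \cite{KR} that GCV performs worse than other heuristic rules on deterministic problems.

\subsection{Exponentially Decaying Eigenvalues}

For severely ill-posed problems, an average condition such as \eqref{cesaro} is no longer sufficient.

\begin{theorem}\label{thexp}
Let $\lambda_i\asymp\exp(-\gamma i)$ with $\gamma>0$, and let the noise be white on average. If $(\xi_i)$ is unbounded, then GCV is not convergent for any $\theta\ge1$. If $(\xi_i)$ is bounded, then GCV is convergent for every $\theta>3\sup_i\xi_i^2$.
\end{theorem}

\begin{proof}
We have already verified \eqref{N2}. Since $\sigma\to1$, the second statement follows from Proposition~\ref{propwhite}(b) and Theorem~\ref{thmain}(a).

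For the first, note that $-t\,d'(t)=\sum_if_tr_t\le\sum_i\min\{\lambda_i/t,t/\lambda_i\}\le C$. The derivative of $(1-u)^{-2}$ is at most $16$ on $[0,\frac12]$. Hence, for $\alpha\le s$ in $I_n$,
\[
A_{\alpha,s}(e)\le16\theta\sigma^2\big(d(\alpha)-d(s)\big)\le C\log(s/\alpha),
\]
and so $\Phi(\alpha,e)\le C/\alpha$. Suppose that \eqref{N1} holds uniformly. For fixed $i$, take $\alpha=\lambda_i$ and $n$ large. Since $\eta$ is bounded, we obtain
\[
\frac{\xi_i^2}{4\lambda_i}\le\|R_{\lambda_i}e\|^2\le\frac{C}{\lambda_i},
\]
with $C$ independent of $i$. Thus $(\xi_i)$ is bounded. The claim follows from Theorem~\ref{thmain}(c).
\end{proof}

In particular, for almost every realisation of Gaussian white noise, no value of $\theta$ makes GCV convergent. This parallels the almost sure failure of the Muckenhoupt-type condition for severely ill-posed problems in \cite{KPP}. It is also in line with the instability expected in \cite{JK}. The solution and the amplitudes which cause divergence may depend on the realisation, so the theorem does not rule out convergence in probability.

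\section{Conclusion}

For discretisations without large spectral gaps, and on the search interval \eqref{interval}, we have characterised the noise for which Tikhonov regularisation with generalised cross-validation converges. The same conditions give an error estimate for all solutions, with a constant independent of the dimension. No randomness of the noise and no regularity condition on the solution are involved.

For the noise models of Section~\ref{sec:three}, the characterisation identifies three causes of failure: coloured noise, operators which are not Hilbert--Schmidt, and unbounded noise coefficients in severely ill-posed problems. The second is removed by any factor $\theta>1$, whereas no fixed factor removes the other two. We have not determined the necessary conditions for spectra with large gaps, nor have we treated minimisation over all $\alpha>0$.

\end{document}
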